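\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Kohonen neural networks and a square root law\\ for the neighborhood width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the one dimensional Kohonen network with $N$ neurons and a Gaussian neighborhood function of fixed width $\sigma$, and ask when every stationary state with distinct weights is ordered. The classical criterion requires $\sigma$ of order $N$. We prove that, for large $N$, the width $\sigma\ge C\sqrt N(\log N)^2$ is enough for two classes of data: log-concave densities, including the uniform and the normal one, and laws on an interval whose histogram at resolution $N^{-1/2}$ is bounded above and below. For such widths and data, a learning process which converges to distinct weights is a.e.\ eventually ordered, for any initial weights and any learning parameter with $\sum\eta(n)=\infty$. For log-concave data all these runs give the same clusters. We do not prove that the process converges. In the second class of data the exponent $1/2$ cannot be lowered: for $1\le\sigma\le c\sqrt{N/\log N}$ we construct discrete data, within $O(1/N)$ of the uniform law, which have an attracting disordered state.
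\end{abstract}

\section{Introduction}

A classification of experimental data, for example of gene expression levels, can be interpreted only if a second run of the clustering algorithm gives the same classes. For the one dimensional Kohonen network (\cite{K82}, \cite{K95}) this depends on the ordering of the weights. When the learning parameter $\eta(n)$ is constant, the weights become ordered with probability one under mild assumptions (\cite{CF}, \cite{BP}, \cite{EOS2}). When $\sum\eta(n)=\infty$ and $\sum\eta(n)^2<\infty$, weights which are already ordered converge a.e., and for log-concave densities on an interval their limit is unique (\cite{BFP}, \cite{Sa}; the precise hypotheses are reviewed in \cite{CFP}). These two groups of results do not combine, because a decreasing learning parameter may freeze the network in a disordered stationary state. Such states are called metastable.

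Bianchi, Calogero and Tirozzi \cite{BCT} met this problem in the classification of microarray data. They use, as a test of convergence, an \emph{ordering property}: a learning process which converges has ordered weights. They attribute the bad behavior of quickly decreasing learning parameters to metastable states. For the Gaussian neighborhood function $\exp(-|i-j|^2/\sigma^2)$ they also report, from simulations, that the best initial width is $\sigma=\sqrt N/2$, where $N$ is the number of neurons. This suggests the question studied here: how wide must the neighborhood be for the ordering property to hold, whatever the learning parameter?

The closest earlier result is due to Erwin, Obermayer and Schulten \cite{EOS1}. They excluded metastable states when the neighborhood function satisfies a shape condition over the whole length of the chain, and asserted that such states are present otherwise. For a Gaussian the condition requires $\sigma$ of order $N$. Every pattern then moves every neuron, and the weights cover only the central part of the data.

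We show that a width slightly larger than $\sqrt N$ is enough. If $N$ is large, $\sigma\ge C\sqrt N(\log N)^2$, and the data are log-concave or have a histogram bounded above and below, then every stationary state with distinct weights is ordered (Theorem \ref{main}). For these states this is the weak self-organization of Fort and Pag\`es \cite{FP}, in a regime where a pattern appreciably moves only a vanishing fraction of the network. For $1\le\sigma\le c\sqrt{N/\log N}$ the statement fails for some data with an almost flat histogram (Theorem \ref{narrow}). So, in the second class of data, the critical width is $\sqrt N$ up to logarithmic factors.

The proof regards a stationary state as an electrical network. The language of conductances and currents is classical (\cite{DS}), and so are the two other tools, monotone likelihood ratios (\cite{Ka}) and Hoeffding's decomposition of a covariance (\cite{Le}). The new step is to show that the current is almost conserved along the chain and cannot stop at a fold.

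The paper is organized as follows. Section 2 gives an intuitive account, the definitions, and the theorem of ordering with its proof. Section 3 constructs a metastable state for narrow neighborhoods. Section 4 applies the theorem to the learning process and to the classification of data. Section 5 contains the conclusions and the questions left open.

\section{The Kohonen Network}

\subsection{An intuitive description}

In a stationary state each weight is an average of the centers of the clusters of the neighboring neurons. Think of the center of a cluster as an electrical potential. Join two neurons by a conductance equal to the product of the probabilities of their clusters and of the neighborhood function. A neuron is then a source of current, or a sink, to the extent that its weight differs from the center of its own cluster.

For uniform data and ordered weights the orders of magnitude are as follows. The two extreme clusters have size $\sigma/N$, and they drive a current of order $(\sigma/N)^3$ through the chain. Every other cluster has size $1/N$ and can absorb a current of order $\sigma/N^3$ at most. The total loss is therefore at most of order $\sigma/N^2$, and its ratio to the main current is
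\[
\frac{\sigma/N^2}{(\sigma/N)^3}=\frac{N}{\sigma^2}.
\]
Now suppose that the chain folds back at its highest weight. A fixed fraction of the current enters the folded branch. If $\sigma\gg\sqrt N$ this branch is too short to absorb it, and the state cannot be stationary. If $\sigma\ll\sqrt N$ the losses can exhaust the current before it reaches the fold.

This is only a heuristic picture. In an arbitrary stationary state there may be many folds and the clusters may have very different sizes. The proof makes no assumption on either point.

\subsection{Exact definition}

Let $\mu$ be a probability on $\mathbb R$ with finite variance, and let $\xi(1),\xi(2),\dots$ be independent patterns with law $\mu$. The neurons are $1,\dots,N$ and the neighborhood function is
\[
\Gamma_{ij}=\exp\big(-(i-j)^2/\sigma^2\big).
\]
Given deterministic numbers $\eta(n)\in(0,1]$, the learning process is
\begin{equation}\label{alg}
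\omega_i(n+1)=\omega_i(n)+\eta(n)\,\Gamma_{iv}\,\big(\xi(n+1)-\omega_i(n)\big).
\end{equation}
The winner $v$ is the neuron whose weight $\omega_v(n)$ is nearest to $\xi(n+1)$, with ties broken by a fixed rule. A vector of weights is \emph{ordered} if it is strictly increasing or strictly decreasing.

\begin{Definition}
Let $\omega\in\mathbb R^N$ have pairwise distinct coordinates, and let $\Pi_1,\dots,\Pi_N$ be its closed Voronoi cells. We call $\omega$ a \emph{stationary state} if $\mu=\mu_1+\dots+\mu_N$, where $\mu_j$ is a nonnegative measure carried by $\Pi_j$, and
\begin{equation}\label{stat}
\sum_{j}\Gamma_{ij}\int(x-\omega_i)\,d\mu_j(x)=0,\qquad i=1,\dots,N.
\end{equation}
\end{Definition}

If $\mu$ has no atoms, $\mu_j$ is the restriction of $\mu$ to $\Pi_j$, and (\ref{stat}) says that the mean increment in (\ref{alg}) vanishes. An atom on the boundary of two cells may be shared in any proportion. We consider two classes of data.

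\begin{Definition}
The law $\mu$ is of class (L) if it has a log-concave density on $\mathbb R$. It is of class (R), with constant $\kappa\ge1$, if it is carried by $[0,1]$ and
\[
|A|/\kappa\le\mu(A)\le\kappa|A|
\]
for every interval $A\subset[0,1]$ of length $|A|\ge N^{-1/2}$.
\end{Definition}

Class (R) contains every density between $1/\kappa$ and $\kappa$, with any number of modes. It also contains finite data sets, as we shall see in Section 4.

\subsection{General formulation}

Fix a stationary state. Let $p_j$ be the mass of $\mu_j$ and $z_j\in\Pi_j$ its mean, with $z_j=\omega_j$ if $p_j=0$. Put
\[
P_k=\sum_j\Gamma_{kj}p_j,\qquad K(k,j)=\Gamma_{kj}p_j/P_k .
\]
We write $\E_k$ for the expectation over two independent indices $J,J'$ with law $K(k,\cdot)$. Then (\ref{stat}) reads $\omega_k=\E_kz_J$. We need the following quantities.

\begin{enumerate}
\item The \emph{spread} at $k$ is $h_k=\E_k|z_J-\omega_k|$.
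\item The \emph{source} at $j$ is
\[
q_j=\sum_i\Gamma_{ij}p_ip_j(z_j-z_i)=P_jp_j(z_j-\omega_j).
\]
\item The \emph{current} and the \emph{absolute current} at $k$ are
\[
F_k=\sum_{i\le k<j}\Gamma_{ij}p_ip_j(z_j-z_i)=\sum_{j>k}q_j,\qquad
\Phi_k=\sum_{i\le k\le j}\Gamma_{ij}p_ip_j|z_j-z_i|.
\]
\item Let $D=\sqrt{10\log N}$. Two indices are \emph{near} if $|i-j|\le D\sigma$. Otherwise $\Gamma_{ij}\le N^{-10}$.
\item The \emph{energy} of a set $V$ of indices is $\mathcal E(V)=\sum_{i,j\in V}\Gamma_{ij}p_ip_j(z_i-z_j)^2$. We write $\mathcal E_k$ for the energy of the set of indices near $k$.
\end{enumerate}

The letters $c,C$ denote positive constants which may change from line to line. They depend only on $\kappa$ for class (R), and are absolute otherwise.

The Gaussian satisfies
\begin{equation}\label{super}
\Gamma_{ij}\le\Gamma_{ik}\Gamma_{kj}\ \text{ if } i\le k\le j,\qquad
\Gamma_{ik}\Gamma_{kj}\le\Gamma_{ij}\ \text{ if } i,j\le k\text{ or }i,j\ge k.
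\end{equation}
Moreover $\Gamma_{k+t,j}=\Gamma_{k,k+t}\Gamma_{kj}e^{2t(j-k)/\sigma^2}$. Together with stationarity at $k$ and at $k+t$ this gives
\begin{equation}\label{shift}
P_{k+t}(\omega_{k+t}-\omega_k)=\Gamma_{k,k+t}\sum_j\Gamma_{kj}p_j(z_j-\omega_k)\big(e^{2t(j-k)/\sigma^2}-1\big).
\end{equation}

The first lemma bounds the distance between consecutive weights by the spread, and the spread by the ratio of energy to current.

\begin{Lemma}\label{local}
Suppose $\int x^2d\mu\le1$ and $\sigma^2\ge N$. Then, for every $T\ge1$,
\begin{align}
\Phi_k&\le P_k^2\,\E_k|z_J-z_{J'}|\le 2\min(P_k^2h_k,\,P_k),\label{l1}\\
|\omega_{k+1}-\omega_k|&\le\frac{CT}{\sigma}\Big(h_k+e^{-T^2}\,\frac{1+|\omega_k|}{P_k}\Big),\label{l2}\\
\Phi_kh_k&\le5\,\mathcal E_k+10N^{-10}.\label{l3}
\end{align}
\end{Lemma}

\begin{proof}
Inequality (\ref{l1}) follows from (\ref{super}) and $\sum p_j|z_j|\le1$.

Take $t=1$ in (\ref{shift}). The exponents lie in $[-2,2]$, so
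\[
|\omega_{k+1}-\omega_k|\le C\sigma^{-2}\,\E_k\big(|J-k|\,|z_J-\omega_k|\big).
\]
Split the expectation at $|J-k|=T\sigma$. Since $ye^{-y^2}$ decreases for $y\ge1$, we get (\ref{l2}).

For (\ref{l3}) put $a_l=\Gamma_{kl}p_l$ and let $i\le k\le j$. From $h_k\le2\E_k|z_J-z_i|$ we have
\[
P_kh_k\le2\sum_{l\le k}a_l|z_l-z_i|+2\sum_{l>k}a_l|z_l-z_j|+2P_k|z_i-z_j|.
\]
Using $2xy\le x^2+y^2$ we deduce
\[
h_k|z_i-z_j|\le3(z_i-z_j)^2+\frac1{P_k}\sum_{l\le k}a_l(z_l-z_i)^2+\frac1{P_k}\sum_{l\ge k}a_l(z_l-z_j)^2 .
\]
Multiply by $\Gamma_{ij}p_ip_j$, which is at most $a_ia_j$, and sum over $i\le k\le j$:
\[
\Phi_kh_k\le3\sum_{i\le k\le j}\Gamma_{ij}p_ip_j(z_i-z_j)^2+\sum_{i,l\le k}a_ia_l(z_i-z_l)^2+\sum_{j,l\ge k}a_ja_l(z_j-z_l)^2 .
\]
By (\ref{super}), in each of the three sums the pairs near $k$ contribute at most $\mathcal E_k$. The other pairs contribute at most $N^{-10}\sum p_ip_j(z_i-z_j)^2\le2N^{-10}$.
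\end{proof}

The second lemma is a maximum principle. It says that the largest descent of the weights can start only where the spread is small.

\begin{Lemma}\label{descent}
Let $G\ge0$ and suppose that $z_i-z_j\le\omega_i-\omega_j+G$ for all $i<j$. If $\omega$ is not increasing, there is an index $a<N$ with $\E_a|z_J-z_{J'}|\le4G$.
\end{Lemma}

\begin{proof}
For two nondecreasing sequences $\Lambda,M$ and any law of $J$,
\begin{equation}\label{cov}
\mathrm{Cov}(\Lambda_J,M_J)\ge\tfrac14\,\E|\Lambda_J-\Lambda_{J'}|\;\E|M_J-M_{J'}| .
\end{equation}
Indeed, both sides are additive in each sequence and unchanged by adding constants. So it is enough to take the indicators of two events of the form $\{J\ge k\}$, with probabilities $x\le y$. Then (\ref{cov}) reads $x(1-y)\ge x(1-x)y(1-y)$.

Choose $a<b$ maximizing $\Delta=\omega_a-\omega_b>0$. Put $M_j=\max_{i\le j}z_i$ and $e_j=M_j-z_j$, so that $0\le e_j\le\Delta+G$. The density $\Lambda_j=\Gamma_{bj}P_a/(\Gamma_{aj}P_b)$ of $K(b,\cdot)$ with respect to $K(a,\cdot)$ increases with $j$. Let $\tau=\frac12\E_a|\Lambda_J-1|\in(0,1]$ be the total variation distance between these two laws. By (\ref{cov}),
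\[
X:=\E_bM_J-\E_aM_J\ge\tfrac\tau2\,\E_a|M_J-M_{J'}|\ge0 .
\]
On the other hand $\Delta+X=\E_be_J-\E_ae_J$. The right side is at most $\tau(\Delta+G)$. Hence $X\le\tau G$ and $\E_a|M_J-M_{J'}|\le2G$. The right side is also at most $\Delta+G-\E_ae_J$, hence $\E_ae_J\le G$. Since $z=M-e$, the lemma follows.
\end{proof}

The last lemma collects what we use about the data. Equation (\ref{stat}) is invariant under affine maps, so in class (L) we assume that $\mu$ has mean $0$ and variance $1$. Then $\int x^2d\mu\le1$ in both classes.

\begin{Lemma}\label{data}
In both classes the following hold.
\begin{enumerate}
\item[(a)] $\mu(A)\le C|A|$ for every interval with $|A|\ge N^{-1/2}$.
\item[(b)] If $P_k\ge N^{-43}$, then $|\omega_k|+h_k+|z_k|\le CD^2$.
\item[(c)] If $\beta=z_j-\omega_j\ge N^{-1/2}$, then $\mu([\omega_j-2\beta,\omega_j])\le Cp_j$. The mirror statement also holds.
\end{enumerate}
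\end{Lemma}

\begin{proof}
In class (R), (a) and (b) are immediate. For (c), the interval $(\omega_j,z_j)$ lies in the interior of $\Pi_j$, so $p_j\ge\beta/\kappa$, and we apply (a).

In class (L) we use the following standard facts (\cite{LV}, Section 5, and \cite{BB}). A log-concave variable $\xi$ satisfies $\mathrm P(\xi\ge\E\xi)\ge1/e$. The function $t\mapsto\mathrm P(\xi\ge t)$ is log-concave, and $\E(\xi-t\mid\xi\ge t)$ is nonincreasing in $t$. If $\xi$ has mean $0$ and variance $1$, its density is at most $1$ and $\mathrm P(|\xi|>t)\le e^{1-t}$.

The density bound gives (a). By the tail bound and Jensen's inequality, $\E_k|z_J|\le C\log(C/P_k)$, which bounds $|\omega_k|$ and $h_k$. With $t=\max(\omega_k,0)$, either $z_k\le t$ or
\[
z_k\le\E(\xi\mid\xi\ge t)\le t+\E(\xi\mid\xi\ge0)\le t+e .
\]
With the mirror bound this proves (b). For (c), let $H(t)$ be the mass between $t$ and the right end of $\Pi_j$. The mean of $\mu$ on the part of $\Pi_j$ above $\omega_j$ is at least $\omega_j+\beta$, so $H(\omega_j+\beta)\ge H(\omega_j)/e$. As $H$ is log-concave, $H(\omega_j-2\beta)\le e^2H(\omega_j)\le e^2p_j$.
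\end{proof}

\subsubsection{The theorem of ordering}

\begin{Theorem}\label{main}
Let $\mu$ be of class (L), or of class (R) with constant $\kappa$. There is a constant $C_0$, absolute in the first case and depending only on $\kappa$ in the second, such that if
\[
N\ge C_0\qquad\text{and}\qquad\sigma\ge C_0\sqrt N\,(\log N)^2,
\]
then every stationary state with pairwise distinct weights is ordered.
\end{Theorem}

\begin{remark}
Stability is not assumed, so unstable disordered states are excluded too. The weights must be distinct: if all of them are equal to the mean of $\mu$ and $\mu_j=\mu/N$, then (\ref{stat}) holds for every $\sigma$.
\end{remark}

\begin{remark}
The theorem is asymptotic. It gives the power of $N$ found empirically in \cite{BCT}, but it does not cover the value $\sqrt N/2$ itself. That value lies in the logarithmic window between Theorems \ref{main} and \ref{narrow}.
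\end{remark}

\begin{proof}
Cut the chain into the blocks $\{j:\ l\sigma<j\le(l+1)\sigma\}$. Let $B$ be a block of largest mass $m=\sum_{j\in B}p_j$. Then $m\ge\frac12\min(1,\sigma/N)$ and $P_k\le Cm$ for all $k$. The indices within distance $2D\sigma$ of a given one have total mass at most $CDm$.

Put $\theta=\theta_0D^{-2}$. We shall take $\theta_0$ small and then $C_0$ large; the constants $c,C$ depend on neither. The hypothesis gives $\sigma m\ge cC_0D^8$ and $m\sqrt N\ge\frac12\sqrt{C_0}$. So we may assume that $m\sqrt N$ is as large as we wish and that
\begin{equation}\label{param}
\frac{D^4}{\sigma m}\le\theta^2,\qquad\theta m^3\ge2N^{-2}.
\end{equation}

\medskip\noindent\emph{Step 1. A part of the chain with only two large cells.}
Starting from $B$, add indices on each side as long as they satisfy $\Phi_k\ge\theta m^3$. Call the resulting interval $I$. An index adjacent to $I$ has $\Phi_k<\theta m^3$. So the internal sources $q_j^I=\sum_{i\in I}\Gamma_{ij}p_ip_j(z_j-z_i)$ satisfy
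\begin{equation}\label{internal}
\sum_{j\in I}q_j^I=0,\qquad\sum_{j\in I}|q_j-q_j^I|\le2\theta m^3 .
\end{equation}
We have $P_k\ge m/e$ on $B$. By (\ref{l1}) and (\ref{param}), $P_k\ge N^{-2}$ on all of $I$.

Let $I^+$ be the set of neurons near some element of $I$. For $k\in I$ the neurons near $k$ have mass at least $N^{-2}/2$. Hence $P_l\ge e^{-4D^2}N^{-2}/2\ge N^{-43}$ on $I^+$. By Lemma \ref{data}(b) and (\ref{l2}) with $T=3D$, consecutive weights in $I^+$ differ by at most
\[
G=CD^3/\sigma,\qquad\text{and}\qquad DG\le C\theta^2m .
\]
Let $u$ and $s$ be the neurons of $I^+$ with the lowest and the highest weight. For $k\in I^+$, the cell $\Pi_k$ extends at most $G/2$ above $\omega_k$ unless $k=s$. It extends at most $G/2$ below $\omega_k$ unless $k=u$. Define
\[
Q=\sum_{k\in I\cap\{u,s\}}|q_k|,\qquad S=\sum_{k\in I\setminus\{u,s\}}|q_k| .
\]

\medskip\noindent\emph{Step 2. The other sources are small.}
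Call $k$ \emph{inner} if all the integers within distance $2D\sigma$ of $k$ belong to $I\setminus B$, and denote this set of integers by $V_k$. The indices of $I$ which are not inner have mass at most $CDm$. They contribute at most $CDm^2G\le C\theta^2m^3$ to $S$.

Let $k\ne u,s$ be inner. We claim that some neuron near $k$ has a higher weight. Otherwise $z_j\le\omega_k$ for all $j\ne k$ near $k$, and
\[
P_kh_k=2\sum_j\Gamma_{kj}p_j(z_j-\omega_k)_+\le p_kG+N^{-9}.
\]
Then (\ref{l1}) gives $\Phi_k\le Cm^2G+2N^{-9}<\theta m^3$, contrary to $k\in I\setminus B$. In the same way some neuron near $k$ has a lower weight. Following the chain from $k$ to these two neurons, we see that the length of $\Pi_k$ is at most the largest distance between consecutive weights near $k$. Apply (\ref{l2}) with $T=D$, and then (\ref{l3}), at the indices near $k$. Since $\Phi\ge\theta m^3$ there, we obtain
\[
|z_k-\omega_k|\le\frac{CD}{\sigma}\Big(\frac{\mathcal E(V_k)}{\theta m^3}+N^{-7}\Big).
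\]
The indices $k$ for which $V_k$ contains a given pair have mass at most $CDm$. So the inner indices contribute to $S$ at most
\[
\frac{CD^2}{\theta\sigma m}\,\mathcal E(I)+N^{-6}.
\]
By Lemma \ref{data}(b) and (\ref{internal}),
\[
\mathcal E(I)=2\sum_{j\in I}z_jq_j^I\le CD^2(S+Q+\theta m^3).
\]
With (\ref{param}) this gives $S\le C\theta(S+Q+m^3)$, and therefore
\begin{equation}\label{S}
S\le C\theta(Q+m^3).
\end{equation}

\medskip\noindent\emph{Step 3. The two extreme sources are large.}
Let $t$ be a median of the values $z_j$, $j\in B$, weighted by $p_j$. Summing the sources above the level $t$ gives
\[
\sum_{j\in I,\ z_j>t}q_j^I=\sum_{\substack{i,j\in I\\ z_i\le t<z_j}}\Gamma_{ij}p_ip_j(z_j-z_i)\ge\frac m{2e}\sum_{j\in B}p_j(z_j-t)_+ .
\]
With the mirror inequality we get $m\sum_Bp_j|z_j-t|\le C\sum_I|q_j^I|$. For $j\in B$, the cell $\Pi_j$ has an endpoint within $G$ of $\omega_j$, so
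\[
\int|x-z_j|\,d\mu_j\le2p_j(|z_j-\omega_j|+G)\le C|q_j|/m+2p_jG .
\]
By Lemma \ref{data}(a), at least half of the mass of $\sum_B\mu_j$ lies at distance at least $cm$ from $t$. Therefore
\[
cm^3\le m\sum_{j\in B}\int|x-t|\,d\mu_j\le C(S+Q+\theta m^3).
\]
By (\ref{S}) it follows that $Q\ge cm^3$ and $S\le C\theta Q$. By (\ref{internal}), the sources counted in $Q$ have a sum of modulus at most $C\theta Q$. Hence $u$ and $s$ both belong to $I$, and their sources are almost opposite. Since $q_s\ge-Cm^2G$, we conclude that
\begin{equation}\label{big}
q_s\ge Q/3,\qquad q_u\le-Q/3,\qquad Q\ge cm^3,\qquad S\le C\theta Q .
\end{equation}
Reversing the numbering of the neurons if necessary, we assume $u<s$.

\medskip\noindent\emph{Step 4. The highest neuron is the last one.}
Suppose $s<N$. The current leaving $I$ on the right has modulus at most $\theta m^3$, so
\begin{equation}\label{Fs}
|F_s|\le S+\theta m^3\le C\theta q_s .
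\end{equation}
Write $p=p_s$, $\beta=z_s-\omega_s$, $a_j=\Gamma_{sj}p_j$ and $y_j=\omega_s-z_j$. Then $\sum_ja_jy_j=0$ and $y_s=-\beta$. By (\ref{big}), $\beta\ge cm\ge N^{-1/2}$. If $j\ne s$ is near $s$, its cell lies below $\omega_s$, so $y_j\ge0$.

Indices which are not near $s$ exist only if $\sigma<N$. In every sum below they contribute at most $CD^3N^{-10}$, and so at most $\zeta=N^{-8}/\sigma$. Summing only over indices near $s$, define
\[
U_+=\sum_{j>s}a_jy_j,\qquad U_-=\sum_{j<s}a_jy_j,\qquad W=\sum_{j<s}a_jy_j\,\frac{s-j}{\sigma}.
\]
Thus
\begin{equation}\label{balance}
|U_++U_--p\beta|\le\zeta .
\end{equation}

We first compare $P_s$ with $p$. By (\ref{balance}), the near indices with $y_j\ge\beta$ have $\sum a_j\le p+\zeta/\beta$. If $j$ is near $s$ and $0\le y_j<\beta$, Markov's inequality puts half of the mass of $\mu_j$ in $[\omega_s-2\beta,\omega_s]$. By Lemma \ref{data}(c) these indices have total mass at most $Cp$. Since $P_s\ge N^{-2}$, the errors can be absorbed, and
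\[
P_s\le Cp,\qquad q_s\le Cp^2\beta,\qquad\zeta\le\theta p^2\beta .
\]

Next we bound $U_+$ by the current. For $j>s$, (\ref{super}) and (\ref{balance}) give
\[
\sum_{i\le s,\ i\text{ near }s}\Gamma_{ij}p_iy_i\le\Gamma_{sj}(U_--p\beta)\le\zeta .
\]
Use this in $-F_s=\sum_{j>s}p_j\sum_{i\le s}\Gamma_{ij}p_i(y_j-y_i)$, and keep only $i=s$ in the terms containing $y_j$. We get $-F_s\ge pU_+-C\zeta$. By (\ref{Fs}),
\begin{equation}\label{Uplus}
U_+\le C\theta p\beta .
\end{equation}

We now show that so weak a pull from the right cannot bend the chain. Since $\omega_{s+1}<\omega_s$, identity (\ref{shift}) with $t=1$ gives $\sum_ja_jy_j(e^{2(j-s)/\sigma^2}-1)>0$. Hence
\begin{equation}\label{W}
W\le CD(U_++\zeta).
\end{equation}
Let $0<\alpha\le1$ and $0<s-i\le\alpha\sigma/D$, and use (\ref{shift}) with $t=i-s$. In the resulting expression for $\omega_s-\omega_i$, the near terms with $j>s$ are nonpositive, and those with $j<s$ have exponent at most $2$. As $P_i\ge p/e$, we find
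\begin{equation}\label{flat}
\omega_s-\omega_i\le\frac Cp\Big(\frac{\alpha W}D+\zeta\Big)\le\frac Cp(\alpha U_++\zeta).
\end{equation}
There are two cases.

Suppose first that $s-u\le\alpha\sigma/D$. Every $j>s$ near $s$ has $y_j\le\omega_s-\omega_u$. So (\ref{flat}) gives $U_+\le P_s(\omega_s-\omega_u)\le C(\alpha U_++\zeta)$. We fix the constant $\alpha$ so that $C\alpha\le1/2$ here. Then $U_+\le C\zeta$, and $W\le CDN^{-8}/\sigma$ by (\ref{W}). But the single term $j=u$ gives $W\ge c|q_u|/\sigma\ge cm^3/\sigma$. This is a contradiction.

Suppose now that $s-u>\alpha\sigma/D$. For $0<s-j\le\alpha\sigma/D$ we have $y_j\le\omega_s-\omega_j+G$, to which (\ref{flat}) applies. The remaining terms of $U_-$ add up to at most $DW/\alpha$. Thus
\[
U_-\le CD^2(U_++\zeta)+CpG\le CD^2\theta p\beta=C\theta_0\,p\beta .
\]
For small $\theta_0$, this and (\ref{Uplus}) contradict (\ref{balance}).

So $s=N$. The mirror argument gives $u=1$.

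\medskip\noindent\emph{Step 5. There is no descent.}
Now $I$ is the whole chain. By (\ref{big}), $F_k\ge q_N-S\ge cm^3$ for every $k<N$. By Step 1, $z_i\le\omega_i+G/2$ for $i<N$ and $z_j\ge\omega_j-G/2$ for $j>1$, so Lemma \ref{descent} applies. If $\omega$ were not increasing, that lemma and (\ref{l1}) would give an index $a<N$ with
\[
cm^3\le F_a\le\Phi_a\le4P_a^2G\le C\theta^2m^3 .
\]
This is false for small $\theta_0$.
\end{proof}

\section{Narrow neighborhoods}

We now show that, for class (R), the exponent $1/2$ in Theorem \ref{main} cannot be lowered. In this section all the constants are absolute.

\begin{Theorem}\label{narrow}
There are $c_0,C>0$ with the following property. For all large $N$ and all $1\le\sigma\le c_0\sqrt{N/\log N}$ there is a finitely supported probability $\mu$ on $[0,1]$ with
\[
\sup_{0\le x\le1}\big|\mu([0,x])-x\big|\le C/N,
\]
which has a stationary state $\omega^*$ that is not ordered. Moreover there is $\rho>0$, depending on $N$ and $\sigma$, such that if $\sum\eta(n)=\infty$, then with probability at least
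\[
1-\rho^{-2}\Big(\|\omega(0)-\omega^*\|^2+4N\sum_n\eta(n)^2\Big)
\]
the process (\ref{alg}) is never ordered and converges to $\omega^*$.
\end{Theorem}

\begin{remark}
For large $N$ these data are of class (R) with $\kappa=2$. They depend on $N$ and $\sigma$, and the fold of $\omega^*$ occupies a very small interval. The theorem makes no claim for class (L).
\end{remark}

\begin{proof}
We first build an ordered state in which the current dies out towards the ends of the chain. Then we attach a fold.

\medskip\noindent\emph{Step 1. The masses.}
Put $\ell=\lceil D\sigma\rceil$, $a=N-2\ell$, $s=N-\ell$ and $\gamma=e^{-\ell^2/\sigma^2}$. Then $\ell\le C\sqrt N$ and $N^{-40}\le\gamma\le N^{-10}$. For a small constant $\varepsilon>0$ and $j\in\mathbb Z$ let
\[
g_j=Z^{-1}\exp\big(-\varepsilon\,\mathrm{dist}(j,[N/3,2N/3])/\sigma^2\big),\qquad X_j=\sum_{i\le j}g_i,
\]
where $Z$ is chosen so that $\sum g_j=1$. If $c_0$ is small in terms of $\varepsilon$ and $N$ is large, the following hold.
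\begin{enumerate}
\item $g_j\le4/N$. Also $X_j\le Ng_j$ for $j\le N/2$, and $1-X_j\le Ng_j$ for $j\ge N/2$.
\item The sum of the $g_j$ outside $(N/4,3N/4)$ is at most $N^{-100}$.
\item If $|i-j|\ge N/10$, then $\Gamma_{ij}\le N^{-100}\min_{1\le k\le N}g_k^2$. We call such a pair \emph{long}.
\end{enumerate}
Let $H=\{1,a,s\}$. Put $p_j=1/N$ on $H$, $p_j=g_j$ for $1<j<a$, and $p_j=0$ otherwise. We normalize the total mass only at the end. Define $P_i$ and $K(i,j)$ from these masses as before, and write $(Kf)_i=\sum_jK(i,j)f_j$. By items 2 and 3,
\begin{equation}\label{tail}
\sum_{j<a}\Gamma_{aj}p_j\le CN^{-100}\le\gamma/N .
\end{equation}

Call $i$ \emph{free} if $K(i,H)\le N^{-2}$. All the indices in $[N/8,7N/8]$ are free. The index $1$ is not free, and by (\ref{super}) and (\ref{tail}) no index $i\ge a$ is free. We claim that
\begin{equation}\label{free}
|(KX)_i-X_i|\le g_i/20\qquad\text{for free }i .
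\end{equation}
With $t=j-i$ we have $g_j(X_j-X_i)=g_i^2\,t\,\big(1+O(\varepsilon|t|\sigma^{-2}e^{2\varepsilon|t|/\sigma^2})\big)$. The leading term is odd in $t$, so
\[
\Big|\sum_{j\in\mathbb Z}\Gamma_{ij}g_j(X_j-X_i)\Big|\le C\varepsilon\sigma g_i^2,\qquad\text{while}\qquad\sum_{j\in\mathbb Z}\Gamma_{ij}g_j\ge c\sigma g_i .
\]
Replacing $g_j$ by $p_j$ changes only the terms with $j\le1$ or $j\ge a$. Say $i\ge N/2$, the other case being similar. The terms with $j\le1$ come from long pairs and are negligible. The old and new terms with $j\ge a$ have total weight at most $2N^{-2}P_i$, because $i$ is free and $\sum_{j\ge a}g_j\le p_a$. For these terms $|X_j-X_i|\le Ng_i$. So the left side of (\ref{free}) is at most $C(\varepsilon+1/N)g_i$, and we fix $\varepsilon$ so that the claim holds.

\medskip\noindent\emph{Step 2. An ordered state.}
We extend sequences to real indices by linear interpolation. For $1<j<s$ we choose $t_j\in[-\frac14,\frac14]$ as follows. If $j-1,j,j+1$ are all free, (\ref{free}) allows us to choose it so that $(KX)_{j+t_j}=X_j$. Otherwise we call $j$ \emph{exceptional}. We then pick an index $i$ among these three which is not free, taking $i=j$ if possible, and put $t_j=(i-j)/4$. In particular $t_a=0$.

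Consider the Markov chain on $\{1,\dots,s\}$ which is absorbed at $1$ and $s$, and which otherwise jumps from $j$ with the interpolated law $K(j+t_j,\cdot)$. Let $z_j$ be the probability of absorption at $s$, and put $\omega=Kz$. Then
\[
z_1=0,\qquad z_s=1,\qquad z_j=\omega_{j+t_j}\quad(1<j<s).
\]
For any sequence $f$ and any $i<i'$,
\[
(Kf)_{i'}-(Kf)_i=\sum_{j<k}K(i,j)K(i',k)\big(1-e^{-2(i'-i)(k-j)/\sigma^2}\big)(f_k-f_j).
\]
So $K$ preserves nondecreasing sequences, and so does the transition operator of the chain. Hence $z$ and $K(\cdot,s)$ are nondecreasing. Keeping only $k=s$ in the formula gives
\begin{equation}\label{gap}
\omega_{i'}-\omega_i\ge K(i',s)(1-\omega_i)/N>0,\qquad1\le i<i'\le N .
\end{equation}

From an exceptional index the chain enters $H$ with probability at least $N^{-2}/4$. From $a$ it jumps to $s$ with probability at least $\gamma/3$. So the expected number of visits to exceptional indices is at most $2N^{43}$. At these indices the mean increment of $X$ along the chain is $O(N^{-100})$, by items 2 and 3. At all other indices it is zero. By optional stopping,
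\begin{equation}\label{close}
|z_j-X_j|\le1/N,\qquad1\le j\le s .
\end{equation}

\medskip\noindent\emph{Step 3. The fold.}
Let $\beta=1-z_a=1-\omega_a>0$. Choose $\lambda\in[2,3]$ so that the point $z_N=1-\beta/\lambda$ is at distance at least $\beta/(20N)$ from every $\omega_i$. Give it the mass $p_N=\lambda/N$, and define
\[
\omega_i^*=\sum_j\Gamma_{ij}p_jz_j\Big/\sum_j\Gamma_{ij}p_j,\qquad i=1,\dots,N,
\]
with this new mass included. The symbols $K$ and $\omega$ keep their old meaning. For $i\le s$ we have $\Gamma_{iN}\le\gamma\Gamma_{is}$, so
\begin{equation}\label{pert}
|\omega_i^*-\omega_i|\le3\gamma K(i,s)\,|z_N-\omega_i| .
\end{equation}
The equation $z_a=\omega_a$ says that $\sum_{j<a}\Gamma_{aj}p_j(z_a-z_j)=\gamma\beta/N$. With (\ref{tail}) this gives $\sum_{j<a}\Gamma_{aj}p_j(1-z_j)\le2\gamma\beta/N$. Put $\chi=e^{2\ell(i-s)/\sigma^2}$, so that $\Gamma_{iN}=\gamma\chi\Gamma_{is}$ and $\Gamma_{ia}=\gamma\chi^{-1}\Gamma_{is}$. Using (\ref{super}) for the terms $j<a$, we obtain
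\begin{align}
1-\omega_i^*&=\beta\gamma\,\frac{\chi+\chi^{-1}}{1+\gamma\chi^{-1}+\lambda\gamma\chi}\,\big(1+O(\gamma)\big),&&a\le i\le N,\label{top}\\
\omega_i^*-z_N&=\frac\beta\lambda\,\frac{1+O(\gamma)}{1+\lambda\gamma\chi},&&s\le i\le N.\label{end}
\end{align}
We check that each point $z_j$ with $p_j>0$ is strictly nearer to $\omega_j^*$ than to any other weight.

Let $j\le a$. For $i\le s$, $i\ne j$, we have $|z_j-\omega_i|-|z_j-\omega_j|\ge\frac12|\omega_i-\omega_j|$. By (\ref{gap}) and (\ref{pert}), these two weights move by at most $3\gamma N|\omega_i-\omega_j|$. So they keep their order, and $j$ still beats $i$. The weights with $i>s$ lie above $z_N\ge z_a+\beta/2$ by (\ref{end}), so they are farther from $z_j$ than $\omega_a^*$ is.

Let $j=s$. For $i\ne s$ we have $\chi+\chi^{-1}\ge2+1/N$, and the function $y/(1+\lambda\gamma y)$ increases with $y$. So (\ref{top}) shows that $\omega_s^*$ exceeds all the other weights with $i\ge a$. The weights with $i<a$ lie below $\omega_a^*$. Thus $\omega_s^*$ is the largest weight, and the nearest to $z_s=1$.

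Let $j=N$. At $i=N$ we have $\chi=\gamma^{-2}$, while $\chi\le\gamma^{-2}e^{-1/N}$ for $i<N$. By (\ref{end}), $\omega_N^*$ is the nearest to $z_N$ among the weights with $i\ge s$, and its distance is at most $\gamma\beta$. By the choice of $\lambda$ and (\ref{pert}), the weights with $i<s$ are at distance at least $\beta/(40N)>\gamma\beta$.

These strict inequalities survive a small change of $p_N$. Each difference $\omega_i^*-\omega_{i'}^*$ with $i\ne i'$ is a rational function of $p_N$, and by (\ref{gap}) it does not vanish at $p_N=0$. So we can arrange that the weights are pairwise distinct.

Let $\mu=\sum p_j\delta_{z_j}/\sum p_j$. Then $\omega^*$ is a stationary state for $\mu$. It is not ordered, because its largest weight has index $1<s<N$. The bound on the distribution function follows from (\ref{close}), from $g_j\le4/N$, and from $\sum_{i\le j}p_i=X_j+O(1/N)$.

\medskip\noindent\emph{Step 4. Attraction.}
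Choose $\rho\le1$ so that, in the ball of radius $\rho$ around $\omega^*$, no vector is ordered and every atom keeps its winner. In this ball the mean increment of $\omega_i$ is $-\eta(n)b_i(\omega_i-\omega_i^*)$, with constants $b_i>0$. Let $b=\min b_i$ and $Y_n=\|\omega(n)-\omega^*\|^2$. Up to the exit time from the ball,
\[
\E(Y_{n+1}\mid\xi(1),\dots,\xi(n))\le Y_n-2b\,\eta(n)Y_n+4N\eta(n)^2 .
\]
We may assume $\sum\eta(n)^2<\infty$. Then
\[
Y_n+2b\sum_{k<n}\eta(k)Y_k+4N\sum_{k\ge n}\eta(k)^2,
\]
stopped at the exit time, is a nonnegative supermartingale. The maximal inequality gives the stated bound on the probability of exit. If there is no exit, then a.e.\ $Y_n$ converges and $\sum\eta(n)Y_n<\infty$. Since $\sum\eta(n)=\infty$, the limit is zero.
\end{proof}

\section{Application to data classification}

We return to the learning process. The next theorem is the ordering property of \cite{BCT}, for limits with distinct weights and for the widths of Theorem \ref{main}.

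\begin{Theorem}\label{process}
Let $\mu$, $N$ and $\sigma$ satisfy the hypotheses of Theorem \ref{main}. Let the initial weights be arbitrary and let $\sum\eta(n)=\infty$. Almost everywhere on the event that $\omega(n)$ converges to a vector with pairwise distinct coordinates:
\begin{enumerate}
\item the limit is an ordered stationary state, and $\omega(n)$ is ordered from some step on;
\item if $\mu$ is of class (L), the limit is determined by $\mu$, $N$ and $\sigma$, up to reversing the numbering of the neurons.
\end{enumerate}
\end{Theorem}

\begin{remark}
No condition on $\sum\eta(n)^2$ appears. For normal data, the model used in \cite{BCT} for the logarithms of expression levels, all such runs give the same clusters, whatever their initial weights, patterns and learning parameters. Uniqueness among ordered states is known for densities on an interval \cite{BFP}. We include a short comparison argument, based on the same monotonicity, which also covers unbounded data.
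\end{remark}

\begin{proof}
Let $T_n=\sum_{k<n}\eta(k)$, and let $\mu_j^k$ be the restriction of $\mu$ to the set of patterns won by $j$ in the state $\omega(k)$. Then
\begin{equation}\label{avg}
\omega_i(n)-\omega_i(0)=\sum_{k<n}\eta(k)\sum_j\Gamma_{ij}\int(x-\omega_i(k))\,d\mu_j^k+M_i(n),
\end{equation}
where $M_i$ is a martingale. If we stop it when $\|\omega(k)\|$ first exceeds an integer $R$, its variance is at most $C_RT_n$. Choose $n_r$ with $T_{n_r}\ge r^2$. Then $M_i(n_r)/T_{n_r}\to0$ a.e.\ on the event that the process is bounded.

Fix such a trajectory which converges to a vector $\omega$ with distinct coordinates. The measures $T_n^{-1}\sum_{k<n}\eta(k)\mu_j^k$ are dominated by $\mu$ and add up to $\mu$. Along a subsequence of $(n_r)$ they converge weakly, together with their first moments, to measures $\mu_j$. A compact set disjoint from the closed cell $\Pi_j$ of $\omega$ eventually contains no pattern won by $j$. So $\mu_j$ is carried by $\Pi_j$. Dividing (\ref{avg}) by $T_n$ and passing to the limit gives (\ref{stat}). By Theorem \ref{main}, $\omega$ is ordered. The ordered vectors form an open set, so the first statement follows.

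For the second, let $f$ be the density and let $\omega\ne\omega'$ be two increasing stationary states. Exchanging them if necessary, we may assume that $t=\max_j(\omega_j-\omega_j')$ is positive, and attained at $i$. Let $v(x)$, $v'(x)$, $v''(x)$ be the winners for $\omega$, $\omega'$, $\omega'+t$. For almost every $x>\omega_i$ we have $i\le v''\le v$. For almost every $x<\omega_i$ we have $v''\le v\le i$. Hence, for any $\lambda$,
\begin{align*}
0=\int\Gamma_{iv}\,(x-\omega_i)f(x)\,dx&\le\int\Gamma_{iv''}\,(x-\omega_i)f(x)\,dx\\
&=\int\Gamma_{iv'}\,(x-\omega_i')\big(f(x+t)-\lambda f(x)\big)\,dx,
\end{align*}
where the last equality uses the stationarity of $\omega'$. The point $\omega_i'$ is interior to the support, so we may take $\lambda=f(\omega_i'+t)/f(\omega_i')$. By log-concavity the last integrand is then nonpositive. It follows that $f(x+t)=\lambda f(x)$ almost everywhere. Integrating gives $\lambda=1$, so $f$ is periodic, which is impossible.
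\end{proof}

In microarray experiments the data set is finite and is presented to the network many times. Suppose that it consists of $n_0$ independent values from a density on $[0,1]$ lying between $1/\kappa$ and $\kappa$. Cut $[0,1]$ into $\lceil4\sqrt N\rceil$ equal bins. If $n_0\ge C\kappa\sqrt N\log N$, Chernoff's bound shows that, with probability at least $1-1/N$, every bin contains between half and twice its expected number of values. The empirical law is then of class (R) with constant $4\kappa$.

For such a data set, and $N$, $\sigma$ as in Theorem \ref{main}, the first part of Theorem \ref{process} applies when the patterns are drawn from it with replacement. The fixed points of Kohonen's batch algorithm \cite{K95} satisfy (\ref{stat}), so those with distinct weights are ordered as well.

\section{Conclusion}

For a large one dimensional network with Gaussian neighborhood, and data of class (L) or (R), disordered stationary states with distinct weights disappear once $\sigma\ge C\sqrt N(\log N)^2$. At these widths no learning parameter with $\sum\eta(n)=\infty$ can freeze the network in such a state. For $1\le\sigma\le c\sqrt{N/\log N}$ a square summable learning parameter can do so, for suitable data of class (R).

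The result does not settle the convergence problem. We have not proved that the process converges from disordered weights: persistent oscillations, and limits with coinciding weights, are not excluded. Excluding oscillations would seem to need a version of the conservation of the current which holds while the clusters move. The logarithmic gap between the two bounds also remains open, as does the critical width for a fixed smooth density, which may be smaller than $\sqrt N$. Finally, the proof uses the smoothness of the Gaussian and does not apply to the step neighborhood function.

\end{document}
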